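# Exact Loss Augmented Inference for Sequence Labeling SVMs in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Training a sequence labeling SVM by slack rescaling, or by margin rescaling with a nonlinear function of the Hamming loss, requires repeated loss augmented inference. Bauer et al. solve this problem exactly in $O(N^2T^2)$ time for $N$ labels and sequence length $T$. We reduce the dependence on $T$ to near-linear in two settings, for every function of the Hamming loss. Let $W$ bound the influence of a label on the score of the next one. For integer scores we give a deterministic algorithm with worst-case time $\tilde O(N^\omega WT)$, where $\omega<2.372$ and the emission scores are unrestricted. For real scores we give an algorithm that is exact on every input and takes expected time $T\log^3T\cdot\mathrm{poly}(N,W/\sigma)$ when the emission scores carry Gaussian noise of variance $\sigma^2$. Both rest on the fact that the optimal score, as a function of the loss, lies within $2W$ of a concave function. Without any assumption on the scores we obtain expected time $O(N^2T^{1.999})$.**

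***Index Terms*—Structural SVM, label sequence learning, slack rescaling, loss augmented inference, (max,+) convolution, smoothed analysis.**

## I. Introduction

Structural support vector machines are commonly trained by a cutting-plane method, which repeatedly asks for the labeling that violates its margin constraint most strongly [1]. For margin rescaling with the plain Hamming loss, Viterbi's algorithm finds this labeling in time linear in the sequence length $T$. Slack rescaling and nonlinear losses couple all positions, and Viterbi's algorithm no longer applies.

Bauer, Görnitz, Biegler, Müller and Kloft [2] solved these cases by adding the accumulated loss to the state of the dynamic program, at a cost of $O(N^2T^2)$. They identify the quadratic growth in $T$ as the factor limiting their method. The later framework of Bauer and Nakajima [3] covers many more models, but gives the same bound for this problem. Methods that search over a Lagrange multiplier [4], [5] are faster. With an ordinary Viterbi oracle, however, they see only labelings on a concave envelope, which need not contain the optimum.

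General convolution algorithms offer another route. Bisecting the chain and applying the recent algorithm of Alman and Vassilevska Williams [6] gives an exponent of $T$ slightly below $2$. If all scores are integers of constant size, the algorithm of Chi, Duan, Xie and Zhang [7] gives the exponent $3/2$. We know of no better exact bound in the literature.

In this paper we reach the optimal exponent $1$, both for integer scores with bounded transition weights and for noisy real scores. Our results are as follows.

| Scores | Running time | Guarantee |
|---|---|---|
| integer (Theorem 1) | $\tilde O(N^\omega WT)$ | deterministic, worst case |
| real, noisy emissions (Theorem 2) | $T\log^3T\cdot\mathrm{poly}(N,W/\sigma)$ | always exact, expectation over the noise |
| arbitrary real (Theorem 3) | $O(N^2T^{1.999})$ | Las Vegas |

The first two are the main results. The third is a short application of [6].

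Several ideas come from earlier work. Patching two Lagrangian optima is the method of Berger et al. [8] for budgeted matching. Bringmann and Cassis [9] showed how to convolve nearly concave integer sequences quickly and applied this to knapsack. Our integer merge is a matrix version of their method. The zero-sum argument in Appendix B is standard in proximity theory [10], [11]. The analysis of the noise follows the Imry–Ma principle [12], [13] and produces positions similar to the nodes of Viterbi processes [14].

Section II fixes the notation. Section III establishes the structure of the problem and presents the algorithms. Section IV examines how far they can be improved, and Section V concludes. The longer proofs are in the appendices.

## II. Label Sequence Learning in Brief

### A. The Inference Task

Let $\Sigma=\{1,\dots,N\}$ with $N\ge2$, and let $y\in\Sigma^T$ be the true labeling, with $T\ge 2$. For a joint feature map that decomposes with order one,

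$$\langle w,\Psi(x,z)\rangle=\sum_{t=1}^T g_t(z_{t-1},z_t).$$

The scores $g_t(i,j)$ are finite, and $z_0$ is a dummy label on which $g_1$ does not depend. As shown in [2], both rescaling methods lead to the problem

$$\max_{z}\ \Big[\sum_{t=1}^T g_t(z_{t-1},z_t)\Big]\odot h(\Delta_H(y,z)),\qquad \odot\in\{+,\cdot\},\tag{1}$$

where $\Delta_H$ is the Hamming loss and $h$ is arbitrary.

Let $F(k)$ be the largest score of a labeling with loss exactly $k$. We call $F(0),\dots,F(T)$ the *profile*. Given the profile, we solve (1) by maximizing $F(k)\odot h(k)$ and recovering a labeling for the best $k$. If $\odot$ is multiplication and some $h(k)$ is negative, we also compute the profile of $-g$, which supplies the smallest scores.

The algorithm of [2] computes the best score $L(t,j,k)$ of a prefix with length $t$, last label $j$ and loss $k$ by

$$L(t,j,k)=\max_i\ L\big(t-1,\,i,\,k-\mathbb 1_{[j\ne y_t]}\big)+g_t(i,j).\tag{2}$$

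As in [2], arithmetic operations and comparisons on scores have unit cost.

### B. Coupling Strength

**Definition 1.** *The scores have **coupling at most** $W$ if $|g_t(i,j)-g_t(i',j)|\le W$ for all $t,i,i',j$.*

Equivalently, with $u_t(j)=\min_i g_t(i,j)$,

$$0\le g_t(i,j)-u_t(j)\le W.\tag{3}$$

The smallest such $W$ can be found while reading the input.

**Example 1.** *For the hidden Markov feature map of [2], we have $g_t(i,j)=A(i,j)+\langle w_j,\Phi(x_t)\rangle$ for $t\ge2$, where $A$ holds the transition weights. We may take $W=\max A-\min A$, whatever the observations, the emission weights and the sequence length.*

## III. Inference Algorithms

### A. The Profile Is Nearly Concave

A *path* on an interval $I=(s,t]=\{s+1,\dots,t\}$ is a label sequence $z=(z_s,\dots,z_t)$. Its score and loss are

$$G_I(z)=\sum_{r\in I}g_r(z_{r-1},z_r),\qquad D_I(z)=\sum_{r\in I}\mathbb 1_{[z_r\ne y_r]}.$$

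Let $F_I(k)$ be the largest score of a path with loss $k$. A path attaining this value is called *best*. Let $C_I$ be the least concave function on the real interval $[0,|I|]$ that dominates $F_I$. For $\lambda\in\mathbb R$ put

$$\mu_I(\lambda)=\max_z\,\big(G_I(z)-\lambda D_I(z)\big),\qquad d_I^\lambda(z)=\mu_I(\lambda)-G_I(z)+\lambda D_I(z)\ge0.$$

We call $d_I^\lambda(z)$ the *deficit* of $z$. By concave duality,

$$C_I(k)=\min_\lambda\,\big(\mu_I(\lambda)+\lambda k\big).\tag{4}$$

The minimum is attained at the slope of any maximal linear piece of $C_I$ containing $k$. At this slope, the two ends of the piece are losses of paths with deficit zero.

**Lemma 1.** *Suppose the coupling is at most $W$, and let $J\subseteq I$ be intervals.*

*(a) $C_I(k)-2W\le F_I(k)\le C_I(k)$ for $k=0,\dots,|I|$.*

*(b) Every path $z$ on $I$ satisfies $d_J^\lambda(z)\le d_I^\lambda(z)+2W$. If $z$ is best on $I$, then $G_J(z)\ge F_J(D_J(z))-2W$.*

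*(c) If $I$ is split into consecutive intervals $I_1,I_2$, then $\mu_I\ge\mu_{I_1}+\mu_{I_2}-W$.*

*Proof:* (a) Choose $\lambda$ attaining (4) and paths $z,z'$ of deficit zero with $D_I(z)\le k\le D_I(z')$. For $s\le r\le t$ form the two crossovers

$$(z_s,\dots,z_r,z'_{r+1},\dots,z'_t),\qquad (z'_s,\dots,z'_r,z_{r+1},\dots,z_t).$$

Together they have the same total loss as $z$ and $z'$. They also use the same score terms, except that two terms at step $r+1$ may have a different first argument. Their deficits therefore sum to at most $2W$, and so each deficit is at most $2W$.

As $r$ runs from $s$ to $t$, the loss of the first crossover moves from $D_I(z')$ to $D_I(z)$ in steps of at most one. For some $r$ it equals $k$. This crossover has score at least $\mu_I(\lambda)+\lambda k-2W=C_I(k)-2W$.

(b) Overwrite the labels of $z$ at the positions of $J$ by those of a path $x$ on $J$. The loss changes by $D_J(x)-D_J(z)$. The score changes by at least $G_J(x)-G_J(z)-2W$, since each of the two junctions costs at most $W$. For the first claim take $x$ of deficit zero. For the second take $x$ best with loss $D_J(z)$.

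(c) Join paths of deficit zero on $I_1$ and $I_2$, dropping the initial label of the second. The junction costs at most $W$. □

### B. A Generic Algorithm

The *type* of a path on $I=(s,t]$ is the triple $(z_s,z_t,D_I(z))$.

**Definition 2.** *A path on $I$ is **essential** if it is the restriction of a best path on some interval containing $I$. A table $Q_I(a,c,k)$ with entries in $\mathbb R\cup\{-\infty\}$ is **valid** if every finite entry is the score of a path of that type, and the entry for the type of each essential path equals the score of that path.*

Substituting one path for another of the same type inside a longer path changes neither the total loss nor the score outside $I$. Hence an essential path has maximum score within its type, and every path of the same type and score is also essential. Restrictions of essential paths are essential. Best paths are essential too, so a valid table gives $F_I(k)=\max_{a,c}Q_I(a,c,k)$.

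Split $I$ into halves $I_1,I_2$, and abbreviate their data by $C_e,\mu_e,Q_e$ for $e=1,2$. Define, with $i,j,k$ integers,

$$E(k)=\max_{i+j=k}\big(C_1(i)+C_2(j)\big)=\min_\lambda\big(\mu_1(\lambda)+\mu_2(\lambda)+\lambda k\big).\tag{5}$$

The sequence $E$ is concave. Merging the sorted slopes of $C_1$ and $C_2$ computes it in $O(|I|)$ time, together with a maximizing index $i=i_k$ for each $k$.

Parts (b), (a) and (c) of Lemma 1, in this order, show that an essential path $z$ on $I$ with loss $k$ satisfies

$$G_I(z)\ \ge\ F_I(k)-2W\ \ge\ C_I(k)-4W\ \ge\ E(k)-5W.\tag{6}$$

The gap $5W$ is the same at every level of the bisection. Both of our merging procedures exploit this bound.

---

**Algorithm 1** (Loss Augmented Bisection)

**Input:** an interval $I$, the scores $g$, the true labeling $y$
**Output:** a valid table $Q_I$

1. If $I=\{t\}$, return the table with $Q_I(a,c,\mathbb 1_{[c\ne y_t]})=g_t(a,c)$ and all other entries $-\infty$.
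2. Split $I$ into halves and compute $Q_1,Q_2$ recursively.
3. Compute $C_1,C_2,E$ and the indices $i_k$.
4. Merge $Q_1,Q_2$ into a valid table whose finite entries have the form $Q_I(a,c,k)=Q_1(a,b,i)+Q_2(b,c,k-i)$.

---

Apart from step 4, the call on $(0,T]$ takes $O(N^2T\log T)$ time. We keep all tables. For any finite entry, a pair $(b,i)$ as in step 4 can then be found in $O(N|I|)$ time. Back-tracking therefore recovers a best labeling of any prescribed loss in $O(NT\log T)$ time.

### C. Integer Scores

Let $\omega$ be such that two $N\times N$ integer matrices can be multiplied with $O(N^\omega)$ arithmetic operations. One may take $\omega=3$, or $\omega<2.372$ [15]. The notation $\tilde O$ hides factors polynomial in $\log(NWT)$.

**Theorem 1.** *Let the scores be integers with coupling at most $W\ge1$. The profile, and an optimal solution of (1) for any $h$ and either operation $\odot$, can be computed deterministically in $\tilde O(N^\omega WT)$ time.*

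The proof is given in Appendix A. We cut $E$ into pieces that are linear up to an error $W$. By (6), the table entries that matter for one piece lie in a strip of height $O(W)$, and they can be combined by one product of polynomial matrices.

The theorem applies to fixed-point scores, with $W$ measured in the unit of precision. It also extends to higher orders.

**Proposition 1.** *Fix $\ell\ge1$. Suppose the integer scores $g_t(z_{t-\ell},\dots,z_t)$ vary by at most $W\ge1$ when their last argument is held fixed. Then (1) can be solved in $\tilde O(N^{\ell\omega}WT)$ time.*

*Proof:* Let a path on $(s,t]$ be $(z_{s-\ell+1},\dots,z_t)$, with dummy labels before position 1. Its type records the first $\ell$ labels, the last $\ell$ labels and the loss. A junction affects at most $\ell$ score terms and leaves their last arguments unchanged. Thus Lemma 1 and (6) hold with $\ell W$ in place of $W$, and Appendix A applies with matrices indexed by $\Sigma^\ell$. □

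**Remark 1.** *For $\ell\ge2$ the bound to compare with is $O(N^{\ell+1}T^2)$ [3]. The bound $O(T^2N^2\ell)$ stated in [2] cannot hold for general scores: for $T=\ell+1$, an exact algorithm may have to inspect $\Omega(N^{\ell+1})$ values of $g_T$.*

### D. Real Scores

For real scores we use smoothed analysis [16]. An adversary fixes $y$ and scores $\bar g$ with coupling at most $W$. The input is

$$g_t(i,j)=\bar g_t(i,j)+\xi_t(j),\tag{7}$$

where the $\xi_t(j)$ are independent centered Gaussians of variance $\sigma^2>0$. Only the emission scores are perturbed, so the coupling is unchanged. Put $\rho=1+W/\sigma$.

**Theorem 2.** *There is a deterministic algorithm that computes the profile and solves (1) exactly for all real scores and all $h$, in $O(N^2T^2)$ worst-case time. Under (7), its expected running time is*

$$O\big(N^{23}\rho^6\,T\log^3T\big).$$

*The algorithm does not need to know $\bar g$ or $\sigma$.*

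The proof is given in Appendix B. The algorithm first finds and certifies a length $\Lambda$ such that any two nearly optimal paths meet in every block of $\Lambda$ positions. Given this certificate, step 4 needs only the indices $i$ within $O(\Lambda^2)$ of $i_k$. The noise is used only to show that, with high probability, $\Lambda$ is logarithmic in $T$ and polynomial in $N$ and $\rho$.

Without noise or a bound on $W$, a smaller saving remains. The (max,+) product of matrices $A,B$ has entries $\max_b(A_{ab}+B_{bc})$. By [6, Theorem 2], a Las Vegas algorithm computes it for real $m\times m$ matrices in $O(m^{2.998})$ expected time.

**Theorem 3.** *Suppose the (max,+) product of real $m\times m$ matrices takes expected time $O(m^{3-\varepsilon})$, where $0<\varepsilon\le1$. For arbitrary real scores, the profile and an optimal solution of (1) can be computed in expected time*

$$O\big(N^2T^2/\min\{T,\sqrt{NT}\}^{\varepsilon}\big).$$

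*In particular, expected time $O(N^2T^{1.999})$ suffices for all $N$ and $T$.*

The proof is given in Appendix C.

## IV. Limits of Further Improvement

The following reductions explain why the near-linear bounds carry hypotheses, and why matrix multiplication appears in Theorem 1.

**Proposition 2.** *(a) For sequences $\alpha_0,\dots,\alpha_n$ and $\beta_0,\dots,\beta_n$ in $[-U,0]$, the convolution $\max_{i+j=k}(\alpha_i+\beta_j)$ is the profile of an instance with $N=2$, $T=2n+1$ and $W=2U+1$.*

*(b) Consider $m\ge n$ complete tripartite graphs with parts of size $n$ and edge weights in $[-U,0]$. The largest weight of a triangle in any of them is one entry of the profile of an instance with $N=4n+1$, $T=2n+3m$ and $W=3U+1$.*

*Proof:* (a) Let $y=1^T$ and consider the labelings $2^i1^{T-i-j}2^j$ with $0\le i,j\le n$. Give score $\alpha_i$ to the transition at step $i+1$ where label 1 first appears. Give score $\beta_j$ to the transition where label 2 returns, or, for $j=0$, to the transition $1\to1$ at step $T$. All other transitions used by these labelings get score zero, and unused transitions get $-2U-1$.

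Every other labeling contains an unused transition and so scores below $-2U$. The displayed labelings have loss $i+j$ and score $\alpha_i+\beta_j\ge-2U$. This proves the claim for $0\le k\le2n$.

(b) Use the labels $*$ and $(e,v)$ with $1\le e\le4$ and $1\le v\le n$, and let $y=*^T$. A labeling may begin with $*$ or $(1,1)$ at score zero. At steps $t\ge2$ we allow the following transitions:

- $*\to*$ and $*\to(1,t)$ for $t\le n$, and $(1,v)\to(1,v)$ for $t\le n+3m$;
- $(e,v)\to(e+1,v')$ at step $n+3(r-1)+e$, for $1\le e\le3$ and $1\le r\le m$;
- $(4,v)\to(4,v)$ for $t<n+3m+v$, then $(4,v)\to*$ at $t=n+3m+v$, and $*\to*$ for $t>n+3m$.

Transitions of the second kind score the corresponding edge weight of graph $r$, with part 4 identified with part 1. The other allowed transitions score zero, and everything else scores $-3U-1$.

A labeling without penalty enters $(1,v)$ at step $v$, follows three edges of one graph to some $(4,v')$, and has loss $n+3m+v'-v$. The edges form a triangle exactly when $v=v'$. Hence $F(n+3m)$ is the required value. □

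By (a), computing the profile in near-linear time for all real scores would give a near-linear algorithm for (max,+) convolution. Even a truly subquadratic algorithm for that problem was found only recently [6]. Likewise, a smaller power of $W$ in Theorem 1 would improve on the classical $\tilde O(nU)$ bound for convolving integer sequences. By (b) with $U=1$, a smaller power of $N$ would detect a triangle in a batch of graphs faster than by one matrix product per graph. These are reductions, and we claim no unconditional lower bound beyond the input size.

## V. Conclusion and Discussion

For a fixed label set and integer scores of bounded coupling, exact inference with slack rescaling costs only polylogarithmically more than Viterbi's algorithm. The same holds in expectation for real scores when the noise level is a fixed fraction of the coupling. In both cases we obtain the optimal score for every value of the loss at once, so the choice of $h$ plays no role.

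The results are asymptotic, and we have not run experiments. The exponents of $N$ and $\rho$ in Theorem 2 are large and have not been optimized. Its time bound requires $\bar g$ to be independent of the noise, although its correctness does not. Forbidden transitions can be modeled only through a large $W$, which weakens Theorems 1 and 2. Extensions to such hard constraints, and to losses with several counters such as the $F_1$ loss, are left for future work.

## Appendix A: Proof of Theorem 1

It suffices to carry out step 4 in $\tilde O(N^\omega Wn)$ time, where $n=|I|$.

**Step 1: Nearly linear pieces.** Partition $\{0,\dots,n\}$ from left to right into intervals $K_1,\dots,K_m$. Each is as long as possible subject to $E$ exceeding its chord over that interval by at most $W$. The excess can only grow when an interval is extended, so doubling and bisection find the partition in $O(n\log n)$ time.

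Let $\lambda_r$ be the slope of the chord over $K_r$. Only $K_m$ can be a single point, and in that case we take $\lambda_m=E(n)-E(n-1)$. Put

$$\delta_r(k)=\mu_1(\lambda_r)+\mu_2(\lambda_r)+\lambda_rk-E(k).$$

This sequence is convex and has minimum zero. By the choice of $\lambda_r$, it vanishes somewhere in $K_r$ and is at most $W$ throughout $K_r$. Let $Z_r$ be the integer interval $\{k:\delta_r(k)\le12W\}$. We claim that

$$\sum_r|Z_r|\le27(n+1).\tag{8}$$

Let $q<m$ with $q\ne r$, and consider the interval from $\min K_q$ to $\min K_{q+1}$. There $\delta_r$ is monotone. By the maximality of $K_q$, it also lies more than $W$ below its chord at some point. Its two end values therefore differ by more than $W$.

Summing these differences gives $\delta_r\ge(|q-r|-1)W$ on $K_q$ for every $q$. Thus $Z_r$ meets $K_q$ only if $|q-r|\le13$, which proves (8).

**Step 2: The entries that matter.** Fix $r$ and write $\lambda=\lambda_r$. Retain an entry $v=Q_e(a,b,i)$ if

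$$\mu_e(\lambda)-6W\le v-\lambda i\le\mu_e(\lambda).\tag{9}$$

The upper bound always holds. If $z$ is essential on $I$ with loss $k\in K_r$, then by (6) the deficits of its halves sum to at most $\delta_r(k)+5W\le6W$. Both halves are essential, so their scores appear in $Q_1$ and $Q_2$ and are retained.

Since $v\le C_e(i)$, a retained entry has its index $i$ in the integer interval

$$X_e=\{i: C_e(i)-\lambda i\ge\mu_e(\lambda)-6W\}.$$

Both $X_1$ and $X_2$ are nonempty, and (5) gives $X_1+X_2\subseteq Z_r$. We find $\mu_e(\lambda)$, $X_e$ and $Z_r$ by binary search, and list the retained entries in $O(N^2|Z_r|)$ time.

**Step 3: One matrix product.** Choose a power of two $M$ with $|Z_r|\le M<2|Z_r|$, and an odd integer $p$ with $|p-\lambda M|\le1$. Define $N\times N$ matrices of Laurent polynomials in $\zeta$ by

$$P_e(a,b)=\sum_{i:\ Q_e(a,b,i)\text{ retained}}\zeta^{\,M\,Q_e(a,b,i)-pi}.$$

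We have $Mv-pi=M(v-\lambda i)+(\lambda M-p)i$. By (9) and $|X_e|\le M$, all exponents in $P_e$ lie in one interval of length $(6W+1)M$.

After shifting the exponents, we compute $P_1P_2$ exactly by Kronecker substitution and fast integer multiplication. The coefficients of the product are at most $NM$, so this takes $\tilde O(N^\omega WM)$ time.

All coefficients are nonnegative, so nothing cancels. The exponents occurring in entry $(a,c)$ are exactly the numbers $Mv-pk$ for which $v=Q_1(a,b,i)+Q_2(b,c,k-i)$ is a sum of retained entries. Since $p$ is invertible modulo $M$, the exponent determines $k$ modulo $M$. Since $k\in Z_r$ and $|Z_r|\le M$, it determines $k$, and then $v$.

Let $Q_I(a,c,k)$ be the largest value $v$ decoded for $(a,c,k)$ over all $r$, or $-\infty$ if there is none. Every finite entry is the score of a path of its type. By Step 2 the score of every essential path is decoded, and that score is maximal within its type. Hence $Q_I$ is valid.

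By (8), the merge takes $\tilde O(N^\omega Wn)$ time. Summing over the $O(\log T)$ levels proves the theorem. □

## Appendix B: Proof of Theorem 2

### A. A Certificate and a Banded Merge

**Definition 3.** *An interval $J$ is **narrow** if, for every $\lambda$, any two paths on $J$ whose deficits sum to at most $9W$ have the same label at some position of $J$. A positive integer $\Lambda$ is **admissible** if every block $(r\Lambda,(r+1)\Lambda]\subseteq(0,T]$, with $r$ an integer, is narrow.*

Every $\Lambda>T$ is admissible. To test a block $J$, let $H(k)$ be the largest total score of two paths that differ at every position of $J$ and have total loss $k$. By (4), $J$ is narrow exactly when

$$H(k)<2C_J(k/2)-9W\qquad\text{for }k=0,\dots,2\Lambda.\tag{10}$$

We compute $C_J$ from (2). We compute $H$ by the analogous recursion on pairs of labels, advancing one path at a time and discarding equal pairs after both have advanced. This costs $O(N^3\Lambda^2)$ per block, so admissibility can be tested in $O(N^3\Lambda T)$ time.

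**Lemma 2.** *Let $\Lambda$ be admissible. For every essential path on $I$ with loss $k$, there is an essential path $z$ of the same type with $|D_{I_1}(z)-i_k|\le28\Lambda^2$.*

*Proof:* Put $B=2\Lambda$, and fix $\lambda$ attaining the minimum in (5) at $k$.

For two paths on the same half, a *run* is a maximal set of consecutive indices at which they differ. If their deficits sum to at most $5W$, every run has at most $B$ indices. Indeed, a longer run would contain a block lying inside that half. By Lemma 1(b), the deficits on this block would sum to at most $9W$, contradicting narrowness.

Exchanging the labels of the two paths on any family of runs preserves their total score and total loss, and hence their total deficit. In particular:

$(*)$ If $x$ has deficit zero, overwriting another path by $x$ on some runs does not increase the deficit of that path.

By the choice of $\lambda$, the index $i_k$ maximizes $C_1(i)-\lambda i$. It therefore lies between the losses of two paths of deficit zero on $I_1$. Transform one into the other, one run at a time. By $(*)$ the deficit stays zero, and each step changes the loss by at most $B$. We obtain a path $x^1$ of deficit zero whose loss is within $B$ of $i_k$. In the same way we obtain $x^2$ on $I_2$, with loss within $B$ of $k-i_k$.

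Among the essential paths of the given type, choose $z$ with the fewest runs in total against $x^1$ and $x^2$. By (6), the deficits of its halves sum to at most $5W$, so each run has at most $B$ indices. For a run $R$ in half $e$, let $c_R$ be its contribution to $D_{I_e}(z)-D_{I_e}(x^e)$. Then $|c_R|\le B$ and $|\sum_Rc_R|\le2B$.

Call a run *inner* if it contains neither the first nor the last index of the paths on its half. At most four runs are not inner, so the inner values $c_R$ have a sum of absolute value at most $6B$.

No nonempty family of inner runs has sum zero. Otherwise we could overwrite $z$ on these runs. This keeps the type and the label shared by the halves, and by $(*)$ it does not lower the score. The result would be an essential path with fewer runs.

Now list the inner values one at a time. Take a positive value when the current sum is at most zero, and a negative value otherwise. Stop when no value of the required sign remains. The partial sums, including the initial zero, are distinct integers in $(-B,B]$, so fewer than $2B$ values are taken. The remaining values have a common sign, and their sum has absolute value at most $7B$. Thus

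$$\sum_{R\text{ inner}}|c_R|\le2B^2+7B.$$

Adding the at most two other runs in the first half and the error of $x^1$, we obtain

$$|D_{I_1}(z)-i_k|\le2B^2+10B\le7B^2=28\Lambda^2.\qquad\square$$

The algorithm tries $\Lambda=1,2,4,\dots$ until it finds an admissible value. It then runs Algorithm 1 with the merge

$$Q_I(a,c,k)=\max_{b\in\Sigma,\ |i-i_k|\le28\Lambda^2}\ Q_1(a,b,i)+Q_2(b,c,k-i),$$

where entries out of range are $-\infty$. By Lemma 2 and induction, all tables are valid on every input. Including the tests, the running time is

$$O(N^3\Lambda^2T\log T).\tag{11}$$

We interleave this computation with recursion (2) and stop when either finishes. This gives the worst-case bound. It remains to bound $\Lambda$ under (7).

### B. Noise Forces Paths to Meet

Put $n=\lceil16N^7\rho^2\rceil$ and $\gamma=\sigma/(2N^3)$. An interval of length $2n$ is a *gate at $\lambda$* if there is a label $j^*$ with the following property. For every path on the interval whose middle label is not $j^*$, the value $G-\lambda D$ can be raised by at least $\gamma$ without changing the two end labels.

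**Lemma 3.** *For fixed $\lambda$, each interval of length $2n$ is a gate with probability at least $1/2$.*

*Proof:* Absorb the term $-\lambda D$ into $\bar g$, which does not change the coupling, and renumber the interval as $(0,2n]$. Let $x^{ac}$ be the path of largest score from label $a$ to label $c$, and let $S_{ac}$ be its score. Almost surely, distinct paths with the same end labels have distinct scores, and we work on this event.

We first show that, for all $a,b,c$,

$$\Pr\big(x^{ac}_n\ne x^{bc}_n\big)\le\frac1{4N^2}.\tag{12}$$

Write $x=x^{ac}$ and $x'=x^{bc}$. For $1\le t\le n$, let $A_t(j)$ and $B_t(j)$ be the best scores on $(0,t]$ from $a$ to $j$ and from $b$ to $j$. The difference $f_t(j)=A_t(j)-B_t(j)$ depends only on $\xi_1,\dots,\xi_{t-1}$, because $\xi_t(j)$ cancels. The same is true of the rank

$$r_t(j)=\#\{j':f_t(j')<f_t(j)\}\in\{0,\dots,N-1\}.$$

Let $R^c_t(j)$ be the best score on $(t,2n]$ from $j$ to $c$. If $x_t\ne x'_t$, uniqueness of the optima gives

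$$A_t(x_t)+R^c_t(x_t)>A_t(x'_t)+R^c_t(x'_t),$$
$$B_t(x'_t)+R^c_t(x'_t)>B_t(x_t)+R^c_t(x_t).$$

Adding these yields $f_t(x_t)>f_t(x'_t)$, and so $r_t(x_t)-r_t(x'_t)\ge1$. By uniqueness, $x$ and $x'$ stay together once they meet. If they differ at $n$, they therefore differ at every $t\le n$. Hence

$$\sum_{t=1}^n\big(r_t(x_t)-r_t(x'_t)\big)\ge n\,\mathbb 1_{[x_n\ne x'_n]}.\tag{13}$$

Put

$$Y=S_{ac}-S_{bc},\qquad Z=\sum_{t=1}^n\sum_j r_t(j)\,\xi_t(j).$$

Changing the first label of a path shows that $|Y|\le W$. The terms of $Z$ are orthogonal, because $r_t$ depends only on earlier noise. Thus $\mathbb EZ^2\le\sigma^2nN^3$.

The function $Y$ is Lipschitz in the noise, and almost everywhere

$$\frac{\partial Y}{\partial\xi_t(j)}=\mathbb 1_{[x_t=j]}-\mathbb 1_{[x'_t=j]}.$$

Since $r_t(j)$ does not depend on $\xi_t(j)$, Gaussian integration by parts and (13) give

$$\mathbb E[YZ]=\sigma^2\,\mathbb E\sum_{t=1}^n\big(r_t(x_t)-r_t(x'_t)\big)\ge\sigma^2n\Pr(x_n\ne x'_n).$$

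By Cauchy–Schwarz, $\mathbb E[YZ]\le W\sigma\sqrt{nN^3}$. So the probability is at most $\rho N^{3/2}/\sqrt n$, which proves (12).

The same argument, read from right to left, gives

$$\Pr\big(x^{1c}_n\ne x^{11}_n\big)\le\frac1{4N^2}.\tag{14}$$

Here we use the positions $n\le t<2n$ and rank the labels by $R_t^c(j)-R_t^1(j)$, which depends only on noise after position $t$. We take $Y=S_{1c}-S_{11}-u_{2n}(c)+u_{2n}(1)$. By (3), both $S_{1c}-u_{2n}(c)$ and $S_{11}-u_{2n}(1)$ exceed the best score on $(0,2n-1]$ starting from label 1 by an amount in $[0,W]$. Hence $|Y|\le W$. The two correction terms do not depend on the noise at the positions used, so the derivative formula is unchanged.

Apply (12) with $b=1$ for all $a\ne1$ and all $c$, and apply (14) for all $c\ne1$. These are fewer than $N^2$ events. With probability at least $3/4$, therefore, all paths $x^{ac}$ have the same middle label $j^*$.

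Finally, let $V_{ac}(j)$ be the best score from $a$ to $c$ with middle label $j$. It is $\xi_n(j)$ plus a quantity independent of $\xi_n$. Given all other noise variables, the event

$$0\le V_{ac}(j)-\max_{j'\ne j}V_{ac}(j')<\gamma$$

confines $\xi_n(j)$ to an interval of length $\gamma$. Its probability is at most $\gamma/(2\sigma)$. The union over the $N^3$ triples $(a,c,j)$ has probability at most $1/4$. Outside the two exceptional events, the interval is a gate. □

### C. All Multipliers at Once

Let $\Lambda_0$ be the least power of two for which

$$m:=\lfloor\Lambda_0/(2n)\rfloor\ge\max\{72N^3\rho,\ 40\ln T\}.$$

Then $\Lambda_0=O(N^{10}\rho^3\log T)$. We show that $\Lambda_0$ is admissible with probability $1-O(1/T)$. We may assume $\Lambda_0\le T$. Fix a block $J$ and $m$ disjoint intervals of length $2n$ inside it.

For fixed $\lambda$, these intervals are gates independently, since they involve disjoint sets of noise variables. By Lemma 3 and Hoeffding's inequality, at least $m/4$ of them are gates, except with probability $e^{-m/8}$.

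Suppose there are that many gates, and take two paths that differ throughout $J$. In each gate, at least one of them can be improved by $\gamma$. The improvements add up, because they preserve the end labels of the gates. The two deficits therefore sum to at least

$$m\gamma/4\ge9\rho\sigma=9W+9\sigma.\tag{15}$$

Now suppose $J$ is not narrow. By (4) and (10), some pair of paths differing throughout $J$ has total deficit at most $9W$ at a slope $\lambda$ of $C_J$. At this slope there are two paths of deficit zero with different losses. At some $t\in J$, one of these two has the label $y_t$ and the other does not. Put

$$\theta_t=\max_{j\ne y_t}u_t(j)-u_t(y_t).$$

By (3), changing the label at $t$ from $j$ to $j'$ changes the score by $u_t(j')-u_t(j)$, up to an error of $2W$. Optimality of the first path gives $\lambda\ge\theta_t-2W$, and optimality of the second gives $\lambda\le\theta_t+2W$.

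Except with probability $2N\Lambda_0e^{-\Lambda_0^2/2}$, all noise variables in $J$ have absolute value at most $\sigma\Lambda_0$. In that case $\lambda$ lies within $2W+2\sigma\Lambda_0\le4\sigma\Lambda_0$ of the unperturbed value of $\theta_t$. This confines $\lambda$ to $\Lambda_0$ intervals that do not depend on the noise. Cover them by a grid of spacing $\sigma/\Lambda_0$, which has $O(\Lambda_0^3)$ points.

A deficit on $J$ is $\Lambda_0$-Lipschitz in $\lambda$. At some grid point, our pair thus has total deficit at most $9W+2\sigma$. By (15), there are fewer than $m/4$ gates at that point. A union bound over the grid gives

$$\Pr(J\text{ is not narrow})\le O(\Lambda_0^3)\,e^{-m/8}+2N\Lambda_0e^{-\Lambda_0^2/2}=O(T^{-2}),$$

where we used $N,m\le\Lambda_0\le T$ and $m\ge40\ln T$. There are at most $T$ blocks, so $\Lambda_0$ is admissible with probability $1-O(1/T)$.

When $\Lambda_0$ is admissible, (11) is $O(N^{23}\rho^6T\log^3T)$. The remaining event contributes $O(1/T)\cdot O(N^2T^2)=O(N^2T)$ to the expected time. This proves Theorem 2. □

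## Appendix C: Proof of Theorem 3

We adapt the reduction from convolution to matrix products of Bremner et al. [17]. Cutting into square submatrices shows that a (max,+) product with dimensions $m_1,m_2,m_3$ costs $O(m_1m_2m_3/\min_e m_e^{\varepsilon})$. Entries $-\infty$ are simulated by sufficiently negative numbers.

If $N\ge T$, each step of (2) is a product of a $(T+1)\times N$ matrix with an $N\times N$ matrix, followed by shifts of the columns. All steps together cost $O(N^2T^{2-\varepsilon})$, and back-tracking costs $O(NT)$.

If $N<T$, put $b=\lceil\sqrt{T/N}\rceil$ and $m=\sqrt{NT}$. Both $Nb$ and $T/b$ are $\Theta(m)$. Cut the chain into $O(m)$ intervals $(s,t]$ of length at most $b$. For each, compute the best score $P(a,c,k)$ of every type by running (2) for all initial labels $a$ together. This takes at most $b$ products with dimensions $N(b+1),N,N$, at a total cost of $O(b^2N^{3-\varepsilon})=O(m^{3-\varepsilon})$.

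To pass from $L(s,\cdot,\cdot)$ to $L(t,\cdot,\cdot)$, form the matrices

$$A_{q,(a,i)}=L(s,a,qb+i),\qquad B_{(a,i),(c,k)}=P(a,c,k-i),$$

where $0\le q\le T/b$, $0\le i<b$ and $0\le k<2b$. Values out of range are $-\infty$. Entry $(q,(c,k))$ of their (max,+) product is the best score of a prefix of length $t$ that ends in $c$, has loss $qb+k$, and has loss in $[qb,(q+1)b)$ at position $s$. Each value of $L(t,\cdot,\cdot)$ is therefore the maximum of at most two such entries.

All dimensions are $O(m)$, so each interval costs $O(m^{3-\varepsilon})$. The total is $O(m^{4-\varepsilon})=O(N^2T^2/m^\varepsilon)$.

For back-tracking, in each interval we find the preceding label and loss among $O(Nb)$ candidates and rerun (2) from that label. This costs $O(N^2b^2)$ per interval and $O(m^3)$ in total, which is within the bound.

The last claim follows by taking $\varepsilon=0.002$ and using $\min\{T,\sqrt{NT}\}\ge\sqrt T$. □
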